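# Nonlinear Age of Information with Multiple HARQ Processes under a Resource Constraint: A Concavity Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** A source sends status updates by hybrid ARQ (HARQ) under an average energy constraint, in order to minimize a nondecreasing penalty of the age of information. A transmitter with several HARQ processes can set a failed packet aside and return to it later. This paper determines the penalties for which that freedom can help. The model has one transmission per slot, independently decoded packets and instantaneous ACK/NACK feedback. Each packet uses one of finitely many HARQ schemes, each with nonincreasing error probabilities or nondecreasing energies per attempt. If the penalty is concave, one process is optimal under every budget. Conversely, for every non-concave penalty of at most exponential growth, there are a slot duration, two such schemes and a budget for which two processes are strictly better than one. For mean-square estimation of a scalar Gauss–Markov source with signal-independent scheduling, the criterion becomes a stability condition. One process is optimal for stable and marginally stable sources. For an unstable source, no fixed number of processes suffices for all channels and budgets, even with one scheme, unit energies and one retransmission per packet.

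## I. Introduction

The *age of information* (AoI) is the time since the generation of the freshest update that a receiver has decoded. Under HARQ, a failed update leaves the source with a choice. A retransmission profits from the signals already received, while a new update carries fresher data. Ceran, Gündüz and György [1] formulated this choice as a constrained Markov decision process whose state consists of the age and a single retransmission count.

That state rests on an assumption: starting a new packet destroys the previous one. Practical links run several HARQ processes, so the source could try a fresh packet and keep a nearly decodable older one in reserve. The state then includes the age and progress of every stored packet, and its dimension is unbounded. The one-process problem gives the true trade-off between freshness and energy only if this larger class of policies offers no gain.

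We show that the answer is decided by the shape of the age penalty. Throughout, packets are decoded independently and feedback is instantaneous. A HARQ scheme is called *regular* if its error probabilities do not increase, or its energies do not decrease, from one attempt to the next. The contributions are as follows.

- For every concave nondecreasing penalty, every finite family of regular schemes and every budget, storing and interleaving packets gives no gain (Theorem 1). This covers link adaptation, sampling costs under the usual HARQ assumption, and arbitrary decoding-time distributions at constant power.
- Concavity is necessary. For every non-concave nondecreasing penalty of at most exponential growth, a second process strictly helps for some slot duration, pair of regular schemes and budget (Theorem 2).
- The gain has no multiplicative bound. In an explicit example, a second process reduces the probability of exceeding an age deadline from a positive value to zero (Proposition 2).
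- For the estimation error of any unstable scalar Gauss–Markov source and any $K$, there is a channel of the type studied in [1], and a budget, for which $K$ processes are not enough (Theorem 3).

### A. Related Work

Optimal sampling without preemption was determined in [2] for general penalties. Retransmission control for remote estimation with HARQ was studied in [3]. Preemption has been optimized with a fixed cutoff [4], for peak age [5], and in slotted time [6]. Li, İnce and Uysal [7] give optimality equations for general service times and nondecreasing penalties of polynomial growth. In [1] and [3]–[7], an interrupted packet is lost, and optimality is within that class.

Bedewy, Sun and Shroff [8] compare wider classes of queueing policies. They obtain exact optimality for exponential service times, and an additive gap for new-better-than-used service times.

The closest idea comes from outside this area. Luby, Sinclair and Zuckerman [9] showed that suspending and resuming runs of a Las Vegas algorithm does not reduce the expected time to the first success. Bandits with infinitely many identical arms have a similar no-recall property [10]. Those arguments do not apply directly here, because a stored packet ages while it waits, and the decoding of an old packet leaves fresher partial work in place. Our pooling steps are randomized versions of the pool-adjacent-violators method [11].

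## II. System Model and Problem Formulation

Time is divided into slots of duration $\tau$. In each slot the source stays idle, generates and transmits a new packet, or retransmits a stored packet. It learns the outcome before the next slot. The age in slot $t$ is $\delta_t=t-U(t)$, where $U(t)$ is the generation slot of the freshest packet decoded before slot $t$. The penalty in that slot is
$$\varphi(\delta_t)=f(\tau\delta_t),$$
where $f:(0,\infty)\to[0,\infty)$ is nondecreasing.

Each packet is assigned, when it is generated, one of finitely many *schemes*. A scheme specifies a retransmission limit $r_{max}\le\infty$ and, for $0\le r\le r_{max}$, two numbers. After $r$ failures of the packet, the next attempt costs energy $e(r)\ge0$ and fails with probability $g(r)$. Let $N$ be the number of attempts the packet needs, with $N=\infty$ if all allowed attempts fail. Write
$$S_k=\Pr(N>k)=\prod_{r<k}g(r),\qquad p_k=\Pr(N=k).$$
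Given their schemes, different packets have independent values of $N$.

A scheme is *regular* if $g$ is nonincreasing or $e$ is nondecreasing. The model of [1] has one scheme, nonincreasing $g$, $e\equiv1$ and $\varphi(\delta)=\delta$.

We assume that some scheme can succeed. Let $n_0$ be the least number of attempts with which this can happen. The system starts with age $n_0$ and no stored packets; in [1], $n_0=1$. A packet older than the last decoded one is *obsolete* and is dropped. This loses nothing, since its transmission could be replaced by an idle slot and a private coin toss.

Policies may be randomized and history dependent. Let $\Pi_K$ be the class of policies that hold at most $K$ packets in any slot, counting the one being sent. A discarded packet cannot be retransmitted. The class $\Pi_\infty$ has no limit. A *restart policy* makes all attempts of each packet in consecutive slots, as in [1]. These policies form a class $\Pi_{\rm rs}\subset\Pi_1$.

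**Problem 1.** With $e_t$ the energy spent in slot $t$, minimize
$$J^\pi=\limsup_{n\to\infty}\frac1n\,\mathbb E\sum_{t=1}^n\varphi(\delta_t)
\quad\text{subject to}\quad
C^\pi=\limsup_{n\to\infty}\frac1n\,\mathbb E\sum_{t=1}^n e_t\le C_{max}.$$

The infima over $\Pi_K$, $\Pi_\infty$ and $\Pi_{\rm rs}$ are denoted by $J_K(C_{max})$, $J_\infty(C_{max})$ and $J_{\rm rs}(C_{max})$.

## III. Lagrangian Relaxation and the Optimality of One Process

In this section $\varphi$ is concave and all schemes are regular. Fix $\eta\ge0$ and put
$$L=\inf_{\pi\in\Pi_{\rm rs}}(J^\pi+\eta C^\pi).$$

A *plan* is a finite deterministic decision tree that starts with no stored packets and ends every branch with $M$ idle slots. Here $M\ge1$ is a fixed integer. The cost of a plan is the expected sum of $\varphi(\delta_t)+\eta e_t-L$ over its slots. Its *failure branch* is the branch on which every attempt fails.

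Let $T$ be the first slot in which a packet is decoded, or the last slot if none is. The initial age affects only the slots up to $T$. The cost of plan $P$ from initial age $y$ therefore has the form
$$c(P)+\mathbb E A_T(y),\qquad A_t(y)=\sum_{i=0}^{t-1}\varphi(y+i).$$
For integers $y\ge n_0$, let $V(y)$ be the infimum of this cost over plans that obey the restart rule.

**Lemma 1.** *For $M$ large enough, $V$ is finite, nondecreasing and concave. For every $y\ge n_0$, every scheme and every $1\le k\le r_{max}+1$, with $I=\min\{N,k\}$,*
$$V(y)\le\varphi(y)-L+V(y+1),\tag{1}$$
$$V(y)\le\mathbb E\Big[\sum_{i=1}^{I}\big(\varphi(y+i-1)+\eta e(i-1)-L\big)+V\big(I+y\mathbf 1\{N>k\}\big)\Big].\tag{2}$$

*Proof.* See Appendix A. ∎

We want to show that no plan costs less than $V(y)$. The idea is to remove the oldest packet from the plan and apply induction. From the viewpoint of the remaining packets, each removed attempt raises the initial age, and a removed success lowers it. The induction must therefore allow the initial age to vary with time.

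A *profile* is a sequence $z=(z_1,z_2,\dots)$ of integers $z_t\ge n_0$, indexed by the slots of the failure branch. Define
$$\Gamma(P,z)=c(P)+\mathbb E\Big[A_T(z_T)+\sum_{t<T}\big(A_t(z_t)-A_t(z_{t+1})\big)^+\Big].\tag{3}$$
If $z$ is nonincreasing, the bracket telescopes to $\sum_{t\le T}\varphi(z_t+t-1)$. In that case $\Gamma(P,z)$ is the cost of $P$ when the age in each slot $t\le T$ is replaced by $z_t+t-1$.

The next lemma extends (2) to a decreasing initial age.

**Lemma 2.** *For a regular scheme, $1\le k\le r_{max}+1$ and integers $\omega_1\ge\dots\ge\omega_k\ge n_0$, with $I=\min\{N,k\}$,*
$$B_k(\omega):=\mathbb E\Big[\sum_{i=1}^{I}\big(\varphi(\omega_i+i-1)+\eta e(i-1)-L\big)+V\big(I+\omega_I\mathbf 1\{N>k\}\big)-V(\omega_I)\Big]\ge0.$$

*Proof.* See Appendix B. ∎

**Lemma 3.** *If a plan $P$ satisfies $\Gamma(P,z)\ge\mathbb EV(z_T)$ for all nonincreasing profiles, then it does so for all profiles.*

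*Proof.* See Appendix C. ∎

**Proposition 1.** *Every plan $P$ and every profile $w$ satisfy $\Gamma(P,w)\ge\mathbb EV(w_T)$.*

*Proof.* We use induction on the length of the longest branch. By Lemma 3 we may take $w$ nonincreasing.

If $P$ never transmits, it is a restart plan, and $\Gamma(P,w)\ge c(P)+A_T(w_T)\ge V(w_T)$.

Suppose that $P$ transmits, but its first slot is idle. Apply the induction hypothesis to the rest of the plan, with profile $(w_{t+1}+1)_t$. Together with $w_1\ge w_T$ and (1), this gives
$$\Gamma(P,w)\ge\varphi(w_1)-L+\mathbb EV(w_T+1)\ge\mathbb EV(w_T).$$

Finally, suppose that the first slot starts a packet. Call it packet 1, and let $N$ be the number of attempts it needs.

*Step 1: the attempts of packet 1.* Packet 1 is the oldest, so after the first decoding it is either decoded or obsolete. All its attempts therefore lie on the failure branch. Let $\omega_i$ be the value of $w$ at the $i$th of them.

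Let $\nu$ be the number of these attempts that precede the first slot of the failure branch in which another packet would be decoded. If there is no such slot, count all of them. Then $\nu\ge1$, and $\nu$ depends only on the other packets, so it is independent of $N$. Packet 1 receives $I=\min\{N,\nu\}$ attempts and is decoded exactly when $N\le\nu$.

*Step 2: deleting packet 1.* Condition on $N$. Keep the branches consistent with this value and delete the slots used by packet 1. The result is a shorter plan $P'$. Let $T'$ be the analogue of $T$ for $P'$, and let $\hat T$ be the corresponding slot of $P$.

Put $\hat w_t=w_t$ up to and including the slot in which packet 1 is decoded, and $\hat w_t=0$ afterwards. The age charged in slot $t\le\hat T$ of $P$ is then $\hat w_t+t-1$. Write this age as $m+\zeta$, where $m$ is the number of undeleted slots before $t$, and $\zeta$ is $\hat w_t$ plus the number of deleted slots before $t$.

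Let $z_m$ be the value of $\zeta$ in the $m$th undeleted slot, along the failure branch of $P'$. Given $N$, this sequence is deterministic. It is a profile, because $\hat w_t=0$ only after $N\ge n_0$ deleted slots.

Now use the identities
$$\varphi(m+\zeta)=A_{m+1}(\zeta)-A_m(\zeta)=\varphi(\zeta)+A_m(\zeta+1)-A_m(\zeta).$$
An undeleted slot increases $m$ by one, so its penalty equals the increase of $A_m(\zeta)$. The $i$th deleted slot increases $\zeta$ by one, so its penalty equals the increase of $A_m(\zeta)$ plus $\varphi(\omega_i+i-1)$.

The only other changes of $A_m(\zeta)$ are decreases caused by drops of $\hat w$. Between the $m$th and $(m+1)$st undeleted slots, these decreases total at least $(A_m(z_m)-A_m(z_{m+1}))^+$. Hence
$$\sum_{t\le\hat T}\varphi(\hat w_t+t-1)\ge\sum_{i\le I}\varphi(\omega_i+i-1)+A_{T'}(z_{T'})+\sum_{m<T'}\big(A_m(z_m)-A_m(z_{m+1})\big)^+.$$

After $\hat T$, the two plans take the same actions. The ages in $P'$ are no larger, since deleting slots can only shorten the time since a packet was generated. Applying the induction hypothesis to $(P',z)$ and averaging over $N$ gives
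$$\Gamma(P,w)\ge\mathbb E\Big[\sum_{i\le I}\big(\varphi(\omega_i+i-1)+\eta e(i-1)-L\big)+V(z_{T'})\Big].\tag{4}$$

*Step 3: reduction to one packet.* If packet 1 is decoded, then $z_{T'}=I$ and $w_T=\omega_I$. Otherwise $z_{T'}=I+w_T$ and $w_T\le\omega_I$. In both cases, concavity of $V$ gives
$$V(z_{T'})-V(w_T)\ge V\big(I+\omega_I\mathbf 1\{N>\nu\}\big)-V(\omega_I).$$
Since $\nu$ is independent of $N$, (4) and Lemma 2 yield
$$\Gamma(P,w)-\mathbb EV(w_T)\ge\mathbb E\,B_\nu(\omega_1,\dots,\omega_\nu)\ge0.\qquad∎$$

**Theorem 1.** *Let $\varphi$ be nondecreasing and concave, and let all schemes be regular. Then, for every $C_{max}>0$,*
$$J_\infty(C_{max})=J_1(C_{max})=J_{\rm rs}(C_{max}).$$

*Proof.* Take $\pi\in\Pi_\infty$ with $J^\pi$ and $C^\pi$ finite. Conditioned on its private randomness, the first $n$ slots of $\pi$ followed by $M$ idle slots form a plan. Proposition 1 with the constant profile $n_0$ gives
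$$\mathbb E\sum_{t\le n}\big(\varphi(\delta_t)+\eta e_t-L\big)+M\,\mathbb E\varphi(\delta_{n+1}+M)\ge V(n_0).$$
The second term is bounded along a subsequence, because $J^\pi<\infty$ and $\varphi$ has bounded increments. Dividing by $n$ shows that $J^\pi+\eta C^\pi\ge L$, for every $\eta\ge0$.

The function $J_{\rm rs}$ is nonincreasing. It is finite on $(0,\infty)$, since the source can idle for a long fixed time after each decoding. It is convex, since two restart policies can be mixed by an initial coin toss.

Choose $\eta\ge0$ so that $-\eta$ is a subgradient of $J_{\rm rs}$ at $C_{max}$. Then $L\ge J_{\rm rs}(C_{max})+\eta C_{max}$. Every feasible $\pi\in\Pi_\infty$ thus satisfies
$$J^\pi\ge L-\eta C_{max}\ge J_{\rm rs}(C_{max}).$$
The reverse inequalities follow from $\Pi_{\rm rs}\subset\Pi_1\subset\Pi_\infty$. ∎

In particular, any optimal policy for the decision process of [1] remains optimal when arbitrarily many HARQ processes are available.

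## IV. AoI with Non-Concave Penalties

A deadline penalty shows how a second process can help: an old packet serves as insurance while a cheaper fresh one is tried.

**Proposition 2.** *Let $\varphi(\delta)=\mathbf 1\{\delta>5\}$. Scheme 1 has one attempt, of energy $1$, which succeeds with probability $3/4$. Scheme 2 has a free first attempt that always fails, and a second attempt of energy $2$ that always succeeds. Then*
$$J_2(2/5)=0,\qquad J_1(2/5)\ge1/860.$$

*Proof.* With two processes, start a scheme-2 packet at age 3, send a scheme-1 packet at age 4, and complete the first packet at age 5 if necessary. The age never exceeds 5. Between consecutive visits to age 3, the mean energy is $3/2$ and the mean duration is $15/4$. The energy rate is therefore $2/5$.

Now take a one-process policy. Call the age at which a packet is started its *base* $b$. The quantity $\min\{\delta_t,6\}$ gains one in every slot with $\delta_t\le5$, and loses at most $\min\{b,5\}$ at a decoding.

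Call a paid attempt *safe* if it uses scheme 1 with $b\le3$, or scheme 2 with $b\le4$. The expected loss at a safe attempt is at most $9/4$ times its energy.

Any other scheme-1 attempt is followed two slots later by an age above 5, with probability at least $1/16$. Any other paid scheme-2 attempt itself occurs at an age above 5. Unsafe attempts therefore have rate at most $17J^\pi$. Balancing gains and losses gives $1-J^\pi\le\frac94C^\pi+85J^\pi$, which proves the bound. ∎

The same effect can be produced by an arbitrarily small departure from concavity.

**Theorem 2.** *Let $f$ be nondecreasing and not concave on $(0,\infty)$, with $f(x)\le c_1e^{c_2x}$ for some $c_1,c_2>0$. Then there are a slot duration, two regular schemes and a budget $C_{max}>0$ such that $J_2(C_{max})<J_1(C_{max})$.*

*Proof.* See Appendix D. ∎

Theorems 1 and 2 give the characterization.

**Corollary 1.** *Let $f$ be nondecreasing and of at most exponential growth. One process is optimal for all slot durations, all finite families of regular schemes and all budgets if and only if $f$ is concave on $(0,\infty)$.*

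## V. Remote Estimation of a Gauss–Markov Source

Suppose that the updates are samples of $X_{t+1}=\pm\sqrt\alpha\,X_t+W_t$, where $W_t$ is i.i.d. standard Gaussian noise. If scheduling does not depend on the signal, the minimum mean-square error at age $\delta$ is
$$\varphi(\delta)=1+\alpha+\dots+\alpha^{\delta-1}.\tag{5}$$
This function is concave for $\alpha\le1$, so Theorem 1 applies. The case $\alpha=1$ is the ordinary AoI. For $\alpha>1$, the conclusion fails already in the channel model of [1], and it fails for every buffer size.

**Theorem 3.** *Let $\varphi$ be given by (5) with $\alpha>1$, and let $K\ge1$ be finite. There is a single scheme with $r_{max}=1$, $e\equiv1$ and $0<g(1)<g(0)<1$, and a budget $C_{max}\in(0,1]$, such that $J_\infty(C_{max})<J_K(C_{max})$.*

*Proof.* See Appendix E. ∎

At moderate ages, a retransmission is not worth the staleness of the packet it delivers. After a long run of failures, the error has grown so much that every small improvement in success probability matters. Packets that were passed over then become useful again.

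## VI. Conclusions

With independent packets, instantaneous ACK/NACK feedback and regular schemes, concavity of the age penalty makes one HARQ process optimal under every energy budget. Among penalties of at most exponential growth, no others have this property. For scalar Gauss–Markov sources, one process suffices up to marginal stability, and no fixed number suffices beyond it.

Some questions remain. The construction for Theorem 2 uses two schemes and attempts of zero energy. With one scheme at constant power, we do not know whether storage can help for a penalty such as $\delta^2$. The gaps in Theorems 2 and 3 are shown to be positive, but not to be large. Delayed feedback and time-correlated channels are not covered.

## Appendix

### A. Proof of Lemma 1

Consider the following *reset phase*. Using a scheme that can succeed in $n_0$ attempts, send new packets with $n_0$ attempts each until one is decoded. The phase ends with age $n_0$. Its duration $D$ has all moments and does not depend on the starting age. Choose $M\ge\mathbb ED$.

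Since $\varphi$ has bounded increments, the expected cost of the phase from age $\delta$ is at most $M\varphi(\delta)$ plus a constant. The cost of $M$ idle slots from age $\delta$ is at least $M\varphi(\delta)-ML$.

Take a restart plan and replace its final idle slots by the reset phase. This raises its cost by at most a constant that does not depend on the plan. Repeating the modified plan from age $n_0$ gives a restart policy with i.i.d. cycles. By the renewal-reward theorem and the definition of $L$, the expected cost of a cycle is nonnegative. Hence $V(n_0)>-\infty$.

Each function $y\mapsto c(P)+\mathbb EA_T(y)$ is nondecreasing and concave, and so is their infimum. Thus $V$ is finite everywhere. To obtain (1) and (2), first take one idle slot, or up to $k$ attempts of one packet, and then follow a nearly optimal restart plan. ∎

### B. Proof of Lemma 2

We use induction on $k$. For $k=1$, and for any constant $\omega$, the claim is (2). If $S_{k-1}=0$, then $B_k=B_{k-1}$, so assume $S_{k-1}>0$. Up to terms that do not depend on $\omega$,
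$$B_k(\omega)=\sum_{i=1}^k\big[S_{i-1}\varphi(\omega_i+i-1)-p_iV(\omega_i)\big]+S_k\big[V(\omega_k+k)-V(\omega_k)\big].\tag{6}$$

Fix an arbitrary upper bound on $\omega_1$. Among the finitely many admissible sequences, choose a minimizer of $B_k$ with the fewest *runs*, that is, maximal intervals on which it is constant. It suffices to treat this minimizer, and we may assume that it has at least two runs. For an interval $\mathcal J$, put
$$\rho(\mathcal J)=\frac{\sum_{i\in\mathcal J}p_i}{\sum_{i\in\mathcal J}S_{i-1}}.$$

*Step 1: $\rho$ strictly decreases from each run to the next.* Suppose that a run $\mathcal J$ with value $y'$ is followed by a run $\mathcal J'$ with value $y<y'$, and that $\rho(\mathcal J)\le\rho(\mathcal J')$. Give both runs the value $y'$ with probability
$$\mu=\frac{\sum_{\mathcal J}S_{i-1}}{\sum_{\mathcal J\cup\mathcal J'}S_{i-1}},$$
and give both the value $y$ otherwise. None of the three parts of (6) increases in expectation:

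- The $\varphi$ terms do not, because $\varphi(y'+i-1)-\varphi(y+i-1)$ is nonincreasing in $i$.
- The terms $-p_iV(\omega_i)$ do not, because $\mu\sum_{\mathcal J\cup\mathcal J'}p_i\ge\sum_{\mathcal J}p_i$.
- The last term does not, because it is nonincreasing in $\omega_k$.

One of the two outcomes is therefore a minimizer with fewer runs, which is a contradiction.

The number $\rho(\mathcal J)$ is a weighted average of $1-g(i-1)$ over $\mathcal J$. If $g$ is nonincreasing, Step 1 rules out a second run, and the proof is complete. From now on, assume that $e$ is nondecreasing.

*Step 2: the last run.* Let the last run be $\{s+1,\dots,k\}$, with value $y$. Let $R$ have the law of $\min\{N,k\}-s$ given $N>s$, and put $\bar p=\Pr(N\le k\mid N>s)$. By Step 1,
$$\rho(\{1,\dots,s\})>\bar p/\mathbb ER.\tag{7}$$
In particular, $s\ge n_0$.

Write $v(x)=V(x+1)-V(x)\ge0$. Raising the last run by one is admissible and cannot decrease (6). After division by $S_s$, and since $S_k\le S_s$, this gives
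$$\mathbb E\big[\varphi(y+s+R)-\varphi(y+s)\big]+v(y+k)\ge v(y).\tag{8}$$

Define
$$\lambda(x)=\varphi(x)+\eta e(s-1)-L+v(x),\qquad\gamma=V(y+s)-V(s)\ge0.$$
We compare $B_k$ with the value $B_s$ for the first $s$ entries. Concavity gives $V(\omega_s+s)-V(\omega_s)\le V(y+s)-V(y)$, and also $V(y+i)-V(i)\le\gamma$ for $i>s$. Moreover, $e(i-1)\ge e(s-1)$ for $i>s$. Telescoping $V$ then yields
$$\frac{B_k-B_s}{S_s}\ge\mathbb E\sum_{u=0}^{R-1}\lambda(y+s+u)-\bar p\gamma.\tag{9}$$

*Step 3: comparison with fresh packets.* Apply (2) with cutoff $s$ at any age $x\ge y$. Telescoping again, and using $e(t)\le e(s-1)$ for $t<s$, we get
$$\sum_{t=0}^{s-1}S_t\lambda(x+t)\ge\sum_{i\le s}p_i\big(V(x+i)-V(i)\big)\ge\gamma\Pr(N\le s).$$
Let $\Theta$ be independent of $R$, with $\Pr(\Theta=t)$ proportional to $S_t$ on $\{0,\dots,s-1\}$. The last display says that $\mathbb E\lambda(x+\Theta)\ge\gamma\rho(\{1,\dots,s\})$. Sum this over $x=y,\dots,y+R-1$ and use (7) to obtain
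$$\mathbb E\sum_{u=0}^{R-1}\lambda(y+\Theta+u)\ge\bar p\gamma.$$

The right side of (9) is therefore at least
$$\mathbb E\sum_{u=0}^{R-1}\big[\lambda(y+s+u)-\lambda(y+\Theta+u)\big]
=\mathbb E\sum_{j=\Theta}^{s-1}\big[\lambda(y+j+R)-\lambda(y+j)\big].$$
For each $j<s$, concavity of $\varphi$ and $V$ gives
$$\mathbb E\big[\lambda(y+j+R)-\lambda(y+j)\big]\ge\mathbb E\big[\varphi(y+s+R)-\varphi(y+s)\big]+v(y+k)-v(y).$$
This is nonnegative by (8). Thus $B_k\ge B_s$, and $B_s\ge0$ by induction. ∎

### C. Proof of Lemma 3

We use induction on the number of runs of $z$. If $z$ is not nonincreasing, some run $\mathcal J$ with value $y$ is followed by a run $\mathcal J'$ with value $y'>y$. Put $\mu=\Pr(T\in\mathcal J'\mid T\in\mathcal J\cup\mathcal J')$, with $\mu=0$ if the condition has probability zero. Independently of $T$, give both runs the value $y'$ with probability $\mu$, and the value $y$ otherwise.

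The law of $z_T$ is unchanged. No positive-part term in (3) increases, because the left run can only rise and the right run can only fall. Finally, $\Delta_t=A_t(y')-A_t(y)$ is nondecreasing in $t$, so
$$\mu\,\mathbb E[\Delta_T;\,T\in\mathcal J\cup\mathcal J']\le\mathbb E[\Delta_T;\,T\in\mathcal J'].$$
Hence $\mathbb EA_T(z_T)$ does not increase either.

It follows that $\Gamma(P,z)-\mathbb EV(z_T)$ is at least an average of the same quantity over two profiles with fewer runs. Both of those values are nonnegative by induction. ∎

### D. Proof of Theorem 2

The symbols $L$, $V$, $\eta$ and $\lambda$ are defined afresh in this appendix.

*Step 1: smoothing.* For $0<\varrho<1/c_2$, let
$$F(x)=\int_0^\infty f(x+\varrho s)e^{-s}\,ds.$$
As $\varrho\downarrow0$, $F(x)\to f(x+)$. If $F$ were concave for all small $\varrho$, this limit would be concave, hence continuous and equal to $f$. We can therefore fix $\varrho$ such that $F$ is not concave.

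The function $F$ is locally absolutely continuous, with $\varrho F'=F-f$ almost everywhere. So there are continuity points $0<x_1<x_2$ of $f$, and numbers $m_1,m_2$, such that
$$F(x_1)-f(x_1)<m_1<m_2<F(x_2)-f(x_2).$$
The leftmost quantity is positive, because $f$ is not constant beyond $x_2$.

*Step 2: the system.* Take a small $\beta\in(0,x_1/2)$. Then take $0<\xi<\min\{\beta,\varrho/4\}$ with $(\beta+2\xi)m_1<\beta m_2$. Let $a,a',b,d$ be the numbers $x_1/\tau$, $x_2/\tau$, $\beta/\tau$, $\xi/\tau$ rounded up. Put
$$q=\tau/\varrho,\qquad r=a-b,\qquad h=dq/3.$$
For small $\tau$ we have $d\le r$ and $dq\le1/2$.

Let $G\ge1$ be geometric with success probability $q$, and let $\Phi(y)=\mathbb E\varphi(y+G)$. As $\tau\to0$, $\tau G$ converges in law to an exponential variable with mean $\varrho$. The growth bound and monotonicity then give $\Phi(y)-F(\tau y)\to0$, uniformly for $\tau y$ in compact subsets of $(0,\infty)$. Define
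$$L=\Phi(a),\qquad\lambda(y)=\Phi(\max\{y,a\})-L,$$
$$V(1)=0,\qquad V(y+1)-V(y)=\Phi(\max\{y,a\})-\varphi(y)\ge0,$$
$$\eta=qV(a+1),\qquad\kappa=h\big(V(a+2d+1)-V(r+1)\big).$$
For small $\tau$, $\eta>0$.

Scheme 1 has one attempt, with energy $1$ and success probability $q$. Scheme 2 has $r$ free attempts that always fail, followed by one attempt with energy $\kappa/\eta$ and success probability $h$. Both schemes are regular.

*Step 3: one process.* Define the *slack* of slot $t$ as
$$\varphi(\delta_t)+\eta e_t-L+\mathbb E\big[V(\delta_{t+1})\mid\text{past and current action}\big]-V(\delta_t).$$
At age $y$, the slack of an idle slot or a free attempt is $\lambda(y)\ge0$.

The slack of a scheme-1 attempt is $\lambda(y)+\eta-qV(y+1)$. This is nonnegative for $y\le a$ and zero at $y=a$. Since $\Phi(y)=q\varphi(y+1)+(1-q)\Phi(y+1)$, it remains zero for all $y\ge a$. In particular,
$$V(y+1)-V(a+1)=\lambda(y)/q\qquad(y\ge a).\tag{10}$$

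A paid scheme-2 attempt leaves age at least $r+1$ if it succeeds. Its slack is therefore at least
$$\lambda(y)+\kappa-h\big(V(y+1)-V(r+1)\big).$$
For $y\le a+2d$, this is nonnegative by the choice of $\kappa$. For larger $y$, it is at least $-h\lambda(y)/q$, by (10).

The increments of $\Phi$ satisfy $\Phi(y+1)-\Phi(y)\ge(1-q)(\Phi(y+2)-\Phi(y+1))$, and $(1-q)^d\ge1/2$. For $y>a+2d$, this gives
$$\Phi(y)-\Phi(y-d)\le2\big(\Phi(y-d)-\Phi(y-2d)\big)\le2\lambda(y-d).$$
Thus $\lambda(y)\le3\lambda(y-d)$.

Under a one-process policy, the $d$ slots before the paid attempt are idle slots or free attempts of the same packet. Their total slack is at least
$$d\lambda(y-d)\ge d\lambda(y)/3=h\lambda(y)/q.$$
These groups of slots are disjoint, so every partial sum of slacks is nonnegative. If $\varphi$ is bounded, then so is $V$, by (10). Telescoping then gives
$$J^\pi+\eta C^\pi\ge L\qquad\text{for all }\pi\in\Pi_1.\tag{11}$$

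*Step 4: two processes.* Start at age 1 and idle until age $b$. Make the $r$ free attempts of a scheme-2 packet at ages $b,\dots,a-1$. From then on, use scheme 1 whenever the age is at least $a$ and idle otherwise, with one exception: if age $a'$ is reached before any decoding, make the paid attempt of the stored packet. Begin a new cycle at the first scheme-1 success.

Every slot has zero slack except the exceptional one, whose slack is
$$\sigma=\lambda(a')+\kappa-h\big(V(a'+1)-V(a'+1-b)\big).$$
Take $\beta$ small enough, and then $\tau$ small enough. By continuity at $x_1$ and $x_2$, the $b+2d$ increments of $V$ that make up $\kappa$ are at most $m_1$. Likewise, the $b$ increments in the last bracket are at least $m_2$. Hence
$$\sigma\le\Phi(a')+h\big[(b+2d)m_1-bm_2\big].$$
As $\tau\to0$, $\Phi(a')$ stays bounded, $h\to\xi/(3\varrho)$, and the bracket tends to $-\infty$. Fix $\tau$ with $\sigma<0$.

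The exceptional slot occurs with positive probability in each cycle. A cycle has finite expected length and cost, and telescoping is justified by the geometric tail and the growth bound. The renewal-reward theorem shows that this policy $\pi'$ satisfies
$$J^{\pi'}+\eta C^{\pi'}<L.\tag{12}$$

*Step 5: unbounded penalties.* Keep $a,a',b,d,q,h$ fixed, and define $\Phi,L,V,\eta,\kappa$ using $\min\{\varphi,R\}$ in place of $\varphi$. Step 3 proves (11) for the truncated penalty, and hence for $\varphi$. As $R\to\infty$, the numbers $L,\eta,\kappa$ converge to their previous values. So (12) still holds for large $R$.

Finally, set $C_{max}=C^{\pi'}$. By (11) and (12), $J_1(C_{max})\ge L-\eta C_{max}>J^{\pi'}\ge J_2(C_{max})$. ∎

### E. Proof of Theorem 3

An increasing affine change of the penalty does not affect the claim, so take $\varphi(\delta)=\alpha^\delta$. Let $g(0)=p=1/(4\alpha)$ and $g(1)=p'=p-\varepsilon$, with $\varepsilon\in(0,p)$ chosen below.

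A state is a pair $s=(\delta,\mathcal X)$, where $\mathcal X\subset\{1,\dots,\delta-1\}$ lists the ages of the stored packets. Each of them has failed once. Let $\theta$ be the first slot in which a first attempt succeeds. After that slot the state is $s_0=(1,\emptyset)$.

Among unrestricted policies with $\mathbb E\theta<\infty$, define
$$L=\inf\frac{\mathbb E_{s_0}\sum_{t\le\theta}(\alpha^{\delta_t}+\eta e_t)}{\mathbb E_{s_0}\theta},\qquad
H(s)=\inf\mathbb E_s\sum_{t\le\theta}(\alpha^{\delta_t}+\eta e_t-L).$$
By repeating cycles, policies in $\Pi_\infty$ attain values of $J^\pi+\eta C^\pi$ arbitrarily close to $L$.

Conditioning on the first slot gives $H(s)=\min_aQ(s,a)$. Here $Q(s,a)$ is the cost of the slot plus the expected next value of $H$, counted as zero if the slot is $\theta$. Storing an additional packet cannot increase $H$.

*Step 1: bounds on $H$.* Suppose that the receiver's age and all stored ages in $s$ are at least $j$. From $(j,\emptyset)$ one can imitate any policy for $s$, replacing attempts of the missing packets by idle slots and coin tosses. Therefore $H(s)\ge H(j,\emptyset)$.

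With $j=1$, this gives $H(s)\ge H(s_0)\ge0$ for all $s$. With $j=2$, and using $H(s_0)\le\alpha-L+H(2,\emptyset)$, it gives
$$H(s)\ge L-\alpha\quad\text{immediately after a successful retransmission}.\tag{13}$$

Define
$$u(\delta)=\frac{\alpha^\delta}{1-\alpha p}+\frac{\eta-L}{1-p},\qquad
\ell(\delta)=\frac{\alpha^\delta}{1-\alpha p'}+\frac{\eta-L}{1-p'}.$$
Sending only new packets shows that $H(s)\le Q(s,\text{new})\le u(\delta)$, and that $L\le\bar L:=\eta+4\alpha/3$.

On the other hand, $Q(s,\text{idle})\ge2\alpha^\delta-2L$, while $u(\delta)\le\frac43(\alpha^\delta+\eta)$. Idling is thus strictly suboptimal for $\delta\ge\delta_0$, where $\delta_0$ depends only on $\alpha$ and $\eta$.

At such ages, $H(s)\ge\alpha^\delta+\eta-L+p'H(s')$ for some state $s'$ of age $\delta+1$. Iteration gives $H(s)\ge\ell(\delta)$. Direct subtraction also gives
$$u(\delta)-\ell(\delta)\le2\varepsilon\alpha^{\delta+1}+2\varepsilon\eta.\tag{14}$$

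*Step 2: parameters.* For any $j$, the fraction of slots with age at most $j$ is at most $j$ times the transmission rate. Hence $L\ge\min\{\alpha^j/2,\eta/(2j)\}$. We can therefore fix $\eta$ so that, for every $\varepsilon$,
$$L\ge\alpha+8\alpha^{K+1}+4.$$
Put $\varepsilon=3\alpha^{-b}$, where the integer $b\ge\delta_0$ is so large that $\varepsilon<p$, $2\varepsilon\eta<3$ and $\alpha^b\ge2(\bar L+2)$.

*Step 3: at ages $b,\dots,b+K$, the only optimal action is to send a new packet.* Idling is excluded by Step 1. By (13), any retransmission has $Q\ge\ell(\delta)+\frac34(L-\alpha)$. This exceeds $u(\delta)$, because (14) gives
$$u(\delta)-\ell(\delta)<6\alpha^{K+1}+3\le\tfrac34(L-\alpha).$$

*Step 4: a stored packet started at age at least $b$ has strictly positive value, as long as no decoding has occurred since its start.* Let $s$ be the state without this packet, and let $s^+$ be the state with it. Follow minimizing actions from $s$ along the branch on which all attempts fail. Using the same action in $s^+$ shows that $H(s)-H(s^+)$ is at least $p'$ times the same difference one slot later. It is enough to find one later state where the difference is positive.

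The minimizing actions never idle, and each retransmission uses up a stored packet. So they send new packets at arbitrarily large ages $\delta$. At such an age,
$$H(s)\ge\alpha^\delta+\eta-L+p\,\ell(\delta+1).$$
Retransmitting the extra packet instead gives
$$H(s^+)\le\alpha^\delta+\eta-L+u(\delta+1-b)+p'u(\delta+1).$$
Consequently, as $\delta\to\infty$,
$$H(s)-H(s^+)\ge\alpha^{\delta+1}\Big[\frac{p}{1-\alpha p'}-\frac{p'+\alpha^{-b}}{1-\alpha p}\Big]-O(1).$$
The bracket is positive, because
$$p(1-\alpha p)-p'(1-\alpha p')=\varepsilon\big(1-\alpha(p+p')\big)\ge\varepsilon/2>\alpha^{-b}.$$

*Step 5: the loss of a $K$-process policy.* Charge a policy $Q(s,a)-H(s)$ for each action, and the resulting increase of $H$ for each discarded packet. All charges are nonnegative. Only finitely many states have age at most $b+K$. Within those states, the strictly positive charges found in Steps 3 and 4 are therefore at least some $\gamma>0$.

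Let $\pi\in\Pi_K$ satisfy $J^\pi\le L+1$. Each time the age equals $b$, the policy pays at least $\gamma$ in the ensuing run of failures, with probability at least $p^K$. Otherwise it would send and retain new packets at all the ages $b,\dots,b+K$, which requires $K+1$ processes.

By the choice of $b$, for all large $n$ the expected number of slots $t\le n$ with $\delta_t\le b$ is at least $n/2$. From such a slot, age $b$ is reached within $b$ slots with probability at least $(p')^b$. The expected rate of visits to age $b$ is thus at least $(p')^b/(2b)$.

Now telescope $H$. Since $H(s_0)\ge0$, the expected sum of $\alpha^{\delta_t}+\eta e_t-L$ over $n$ slots is at least the expected total charge minus $\mathbb Eu(\delta_{n+1})$. The last term is bounded along a subsequence, because $J^\pi<\infty$. Every $\pi\in\Pi_K$ therefore satisfies
$$J^\pi+\eta C^\pi\ge L+\min\Big\{1,\ \frac{\gamma\,p^K(p')^b}{2b}\Big\}.$$

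Choose $\pi'\in\Pi_\infty$ whose Lagrangian cost is strictly below this bound, and set $C_{max}=C^{\pi'}\in(0,1]$. Then $J_K(C_{max})>J^{\pi'}\ge J_\infty(C_{max})$. ∎
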